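\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\Dp}{D_i^{\mathrm{pf}}}
\newcommand{\Dq}{D_i^{\mathrm{qv}}}
\newcommand{\Da}{D_{\mathrm{avg}}}
\newcommand{\wb}{\omega_{\mathrm{bw}}}
\newcommand{\CP}{\overline{\mathbb{C}}_+}

\begin{document}

\title{A Short Proof of the Next-Generation Grid Code Certificates, with a Corrected Peak Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H\"aberle, Zhuang, He, Huang, Hug and D\"orfler proposed local frequency-domain conditions that certify (i) stability and (ii) performance of a decoupled small-signal power system model. This paper gives a short, self-contained proof of these certificates. For (i), with steady-state voltages of at most 1.78~pu, we invert the device transfer functions and check that one matrix per channel is nonsingular. No loop shifting or passivity theorem is needed. For (ii), which concerns the average-mode frequency and the local open-loop voltages, one projection replaces an induction over the devices and gains a factor $2/n$ for $n\ge2$ devices. The steady-state, rate-of-change-of-frequency and dissipation guarantees follow for devices of any order. The original argument for the frequency nadir and the voltage peak is approximate: it discards high frequencies and considers a finite time horizon. We prove that version as an exact inequality for devices of any order. We also prove the peak bounds for the exact responses at all times when the devices have order at most 300. An explicit example shows that this last statement is false without a restriction on the order.
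\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{grid} code is most useful when tests on single devices imply guarantees for the whole system. The Next-Generation Grid Code (NGGC) of H\"aberle \emph{et al.}~\cite{nggc} is designed in this way. It imposes fourteen conditions on two transfer functions of each device. The main result of~\cite{nggc} states that compliance implies (i) internal stability of the small-signal model, and (ii) limits on the peak, steady-state deviation, rate of change of frequency (RoCoF) and oscillation of reduced frequency and voltage responses.

The proof in~\cite{nggc} has several layers. Stability is obtained by loop shifting and the argument principle, together with two results taken from~\cite{param}: passivity of the shifted network, and a passivity theorem that rests in turn on a mixed gain--phase theorem. Device bounds are transferred to the average mode by an induction whose first step is a trigonometric optimization. The peak estimate is approximate. It drops all frequencies above a bandwidth $\wb\approx10\pi$~rad/s, restricts time to about 5~s, and replaces an integral by an empirical value.

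This work gives three direct arguments in their place. Regarding \emph{(i) stability}, the inverse device dynamics plus the network form a matrix that is diagonally dominant in the voltage channel, for steady-state voltages up to 1.78~pu, and has positive definite Hermitian part in the frequency channel. Regarding \emph{(ii) performance}, the inverse frequency dynamics all lie in one sector, and projecting their sum onto its bisector bounds the average mode in one line. The peak is then bounded by counting lobes of $(\sin u)/u$.

One assertion of~\cite{nggc} cannot be proved as written. The peak bounds are stated there for all $t>0$ and all rational devices, and in this generality they are false. We prove the band-limited, finite-horizon statement that is argued in~\cite[App.~C-B]{nggc}, for devices of any order. We also prove the all-time statement, with the original constant, for any number of devices of order at most 300. The other guarantees need no restriction on the order. Damping is understood, as in~\cite[App.~C-B]{nggc}, as a dissipation inequality.

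The tools have clear precedents. Decentralized positive-real and phase criteria appear in~\cite{pates,niehues}, and unit-level stability and performance specifications in~\cite{bui}. Diagonal dominance is used in~\cite{param,chen}. The closest stability argument is that of Ba\v{c}i\'c \emph{et al.}~\cite{bacic}, who also invert the device dynamics. They assume a uniform positive-real bound on the inverses and use a homotopy to obtain an exact criterion for lossless networks. The sector inequality is due to Petrovitch~\cite{petrovitch}. Bounds on transients in terms of the real part of a transfer function are classical~\cite{zemanian,papoulis}, including the constant 1.18 for a monotone real part. Our steady-state and RoCoF arguments are the classical ones also used in~\cite{nggc}. The level-set argument for the peak adapts an idea of Garsia and Sawyer for Fourier series~\cite{garsia,oskolkov}, and the counterexample uses Fej\'er's polynomials~\cite{zygmund}. Our contribution is the resulting short proof and the correction of the peak bound.

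Section~\ref{sec:model} recalls the model. Section~\ref{sec:cert} lists the conditions and states the three steps, which Section~\ref{sec:main} combines into the main theorem. Section~\ref{sec:case} gives the counterexample, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{Power System Model}\label{sec:model}
All transfer functions are rational with real coefficients. We call one \emph{stable} if it is proper and has no pole in $\CP:=\{s:\RE s\ge0\}$. The \emph{order} of a scalar rational function is the larger of the degrees of its numerator and denominator in lowest terms. It is unchanged by inversion and subadditive under addition.

\subsection{Network and Device Dynamics}
The network of~\cite{nggc} has $n$ nodes, line susceptances $b_{ij}=b_{ji}\ge0$ and a uniform resistance-to-inductance ratio $\rho$. Put $\beta_{ij}:=b_{ij}/(1+\rho^2)$. We assume that the steady-state voltage magnitudes satisfy
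\begin{equation}\label{eq:range}
0<v_i\le1.78\ \text{pu},
\end{equation}
which covers the range 0.9--1.1~pu quoted in~\cite{nggc}.

The model splits into an active-power--frequency (pf) channel and a reactive-power--voltage (qv) channel. The network matrix of the first is $N^{\mathrm{fp}}(s)=L/s$, where $L\succeq0$ is the Laplacian with edge weights $2\pi\beta_{ij}v_iv_j$. That of the second is constant:
\begin{equation*}
N^{\mathrm{vq}}_{ii}=\sum_{j\ne i}\beta_{ij}(2v_i-v_j),\qquad N^{\mathrm{vq}}_{ij}=-\beta_{ij}v_i\quad(j\neq i).
\end{equation*}
Device $i$ is described by one scalar transfer function in each channel, $\Dp(s)$ and $\Dq(s)$.

\subsection{Interconnected System}
In either channel, let $D$ be the diagonal matrix of the devices and $N$ the network matrix. Their negative feedback interconnection is \emph{internally stable} if the four matrices
\begin{equation}\label{eq:four}
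T:=(I+DN)^{-1}D,\quad TN,\quad NT,\quad N(I+DN)^{-1}
\end{equation}
are stable. The full system $D\#N$ is the direct sum of the two channels.

\subsection{Reduced Responses and Performance Metrics}
As in~\cite{nggc}, performance refers to reduced models. The voltage $\Delta v(t)$ is the response of a single $\Dq$ to a step of size $\Delta q>0$. The frequency $\Delta f(t)$ is the response of the average mode~\cite{paganini}
\begin{equation*}
\Da(s):=\Big(\sum_{i=1}^n\Dp(s)^{-1}\Big)^{-1}
\end{equation*}
to a step of size $\Delta p>0$. Appendix~\ref{app:stab} rederives its relation to the closed loop at $s=0$.

For a stable, strictly proper $G$ and $0<\Omega\le\infty$, define
\begin{equation}\label{eq:y}
y_\Omega(t):=\frac2\pi\int_0^\Omega\RE G(\jj\omega)\,\frac{\sin\omega t}{\omega}\,d\omega .
\end{equation}
Then $y_\infty$ is the unit-step response of $G$ (Lemma~\ref{lem:time}). Using $\Omega=\wb$ instead gives the \emph{band-limited} responses $\Delta f^{\mathrm{bw}}$ and $\Delta v^{\mathrm{bw}}$, which are the quantities estimated in~\cite[App.~C-B]{nggc}.

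We call $G$ \emph{damped with index} $\eta>0$ if
\begin{equation}\label{eq:damp}
\eta\int_0^\infty w^2\,dt\le\int_0^\tau uw\,dt
\end{equation}
for every $\tau>0$ and every square-integrable input $u$ supported in $[0,\tau]$, where $w$ is the response from rest.

\begin{remark}
Inequality~\eqref{eq:damp} gives the storage function by which~\cite{nggc} expresses damping. Following~\cite{willems}, let $V(x)$ be the infimum of $\int(uw-\eta w^2)\,dt$ over all inputs that steer a minimal realization from rest to $x$. Then $0\le V<\infty$, and concatenating inputs gives $V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}(uw-\eta w^2)\,dt$ for $t_1\le t_2$.
\end{remark}

\section{Device-Level Certification}\label{sec:cert}
The conditions keep their labels from~\cite{nggc}. They are imposed on every device and, unless otherwise indicated, for all $\omega\in[0,\infty)$. All limits and all constants $\varepsilon$, $\eta$ are positive.

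\subsection{Stability Criteria}
With $c_i:=(0.8/v_i)\sum_{j\ne i}\beta_{ij}$, the conditions are
\begin{align}
&\Dp\text{ is stable and strictly proper},\tag{1-i}\\
&\RE\Dp(\jj\omega)>0,\tag{1-ii}\\
&\Dq\text{ is stable and strictly proper},\tag{2-i}\\
&\RE[\Dq(\jj\omega)^{-1}]>c_i.\tag{2-ii}
\end{align}

\begin{proposition}\label{prop:stab}
Under~\eqref{eq:range}, (1-i), (1-ii), (2-i) and (2-ii), the system $D\#N$ is internally stable.
\end{proposition}
The proof is in Appendix~\ref{app:stab}.

\begin{remark}
Some assumption such as~\eqref{eq:range} is implicit in~\cite{nggc}. For $n=2$, $\beta_{12}=1$ and $(v_1,v_2)=(1,3)$, the voltage devices $1/(s+0.9)$ and $1/(s+1)$ satisfy (2-i) and (2-ii). Yet the characteristic polynomial $(s-0.1)(s+6)-3$ has a positive root.
\end{remark}

\subsection{Performance Criteria}
\subsubsection{Frequency Control}
The additional conditions are
\begin{align}
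&\angle\Dp(\jj\omega)\in[-\tfrac\pi2,\tfrac\pi6],\tag{1-iii}\\
&|\Dp(\jj\omega)|\le\varepsilon_{\mathrm f}\quad\text{for }\omega\ge\wb,\tag{1-iv}\\
&\|\Dp\|_\infty\le\Delta f_{\max}/(2.5\,\Delta p),\tag{1-v}\\
&|\Dp(0)|\le\Delta f_{\mathrm{ss,max}}/\Delta p,\tag{1-vi}\\
&\textstyle\lim_{\omega\to\infty}|\omega\Dp(\jj\omega)|\le\Delta\dot f_{\max}/\Delta p,\tag{1-vii}\\
&\RE[\Dp(\jj\omega)^{-1}]\ge\eta_{\mathrm f}.\tag{1-viii}
\end{align}

\subsubsection{Voltage Control}
The additional conditions are
\begin{align}
&|\Dq(\jj\omega)|\le\varepsilon_{\mathrm v}\quad\text{for }\omega\ge\wb,\tag{2-iii}\\
&\|\Dq\|_\infty\le\Delta v_{\max}/(2.5\,\Delta q),\tag{2-iv}\\
&|\Dq(0)|\le\Delta v_{\mathrm{ss,max}}/\Delta q,\tag{2-v}\\
&\RE[\Dq(\jj\omega)^{-1}]\ge\eta_{\mathrm v}.\tag{2-vi}
\end{align}

Two lemmas, proved in Appendix~\ref{app:perf}, turn these conditions into guarantees. The first passes from the devices to the average mode.

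\begin{lemma}\label{lem:avg}
Under (1-i)--(1-iii), $\Da$ is stable and strictly proper, $\RE\Da(\jj\omega)>0$, and
\begin{equation}\label{eq:avg}
|\Da(\jj\omega)|\le\min\{1,2/n\}\,\max_i|\Dp(\jj\omega)|.
\end{equation}
\end{lemma}

The second passes from the frequency domain to the time domain, and serves both channels.

\begin{lemma}\label{lem:time}
Let $G$ be stable and strictly proper, with $\RE G(\jj\omega)\ge0$ for all $\omega$ and with unit-step response $y$.
\begin{enumerate}[(a)]
\item We have $y=y_\infty$, $\lim_{t\to\infty}y(t)=G(0)$ and
\begin{equation}\label{eq:rocof}
|\dot y(t)|\le\frac2\pi\int_0^\infty\RE G(\jj\omega)\,d\omega=\lim_{s\to\infty}sG(s).
\end{equation}
\item If $\RE[G(\jj\omega)^{-1}]\ge\eta>0$ for all $\omega$, then $G$ is damped with index $\eta$.
\item Let $d\ge1$ be an integer, $t>0$ and $0<\Omega\le\infty$. If $\Omega t\le\pi d$, or if $G$ has order at most $d$, then
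\begin{equation*}
|y_\Omega(t)|\le\kappa(d)\|G\|_\infty,\quad\kappa(d):=1.18+0.203\ln d.
\end{equation*}
\end{enumerate}
\end{lemma}

\section{Guarantees of the Grid Code}\label{sec:main}
\begin{theorem}\label{thm:main}
Assume~\eqref{eq:range}, and let every device satisfy (1-i)--(1-viii) and (2-i)--(2-vi). Then the following hold.
\begin{enumerate}[(a)]
\item The system $D\#N$ is internally stable.
\item The steady-state and RoCoF limits are met:
\begin{gather*}
|\Delta f(\infty)|\le\Delta f_{\mathrm{ss,max}},\quad|\Delta v(\infty)|\le\Delta v_{\mathrm{ss,max}},\\
\textstyle\sup_{t>0}|\Delta\dot f(t)|\le\Delta\dot f_{\max}.
\end{gather*}
\item $\Da$, $\Dp$ and $\Dq$ are damped with indices $n\eta_{\mathrm f}$, $\eta_{\mathrm f}$ and $\eta_{\mathrm v}$, respectively.
\item For $0<t\le600\pi/\wb$,
\begin{equation*}
|\Delta f^{\mathrm{bw}}(t)|\le\Delta f_{\max},\quad|\Delta v^{\mathrm{bw}}(t)|\le\Delta v_{\max}.
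\end{equation*}
\item If every $\Dp$ and $\Dq$ has order at most $300$, then
\begin{equation*}
\sup_{t>0}|\Delta f(t)|\le\Delta f_{\max},\quad\sup_{t>0}|\Delta v(t)|\le\Delta v_{\max}.
\end{equation*}
\end{enumerate}
The bounds on $\Delta f$ also hold with any $\Dp$ in place of $\Da$.
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:stab}. By Lemma~\ref{lem:avg}, $\Da$ inherits (1-i), (1-ii) and (1-iv)--(1-vii). Summing (1-viii) gives $\RE[\Da(\jj\omega)^{-1}]\ge n\eta_{\mathrm f}$. Also $\RE\Dq(\jj\omega)>0$ by (2-ii). So Lemma~\ref{lem:time} applies to $\Da$, $\Dp$ and $\Dq$, and its parts (a) and (b) give (b) and (c).

Since $\kappa(600)<2.5$, Lemma~\ref{lem:time}(c) with $d=600$ gives (d), and it gives (e) for single devices. For $n\ge2$, the order of $\Da$ in (e) is at most $300n$, and
\begin{equation*}
\kappa(300n)\le2.5\,\big(1+\ln\tfrac n2\big)\le2.5\cdot\tfrac n2 .
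\end{equation*}
The factor $2/n$ in~\eqref{eq:avg} now completes (e).
\end{proof}

\begin{remark}
For $\wb=10\pi$~rad/s, part (d) covers 60~s, compared with 5~s in~\cite{nggc}. The argument there approximates $\int_0^{50\pi}|\sin u|\,du/u$ by $4$. The value is about $4.3$, which would give a constant above $2.7$. Lemma~\ref{lem:time} gives $\kappa(50)<2$ instead, because it uses the sign of $\RE G$.
\end{remark}

\begin{remark}
In the frequency channel, the discarded frequencies can be controlled for any order. By~\eqref{eq:y} and~\eqref{eq:rocof}, $|\Delta f-\Delta f^{\mathrm{bw}}|\le\Delta\dot f_{\max}/\wb$. Since $\kappa(50)<2$,
\begin{equation*}
|\Delta f(t)|\le0.8\,\Delta f_{\max}+\Delta\dot f_{\max}/\wb\quad\text{for }\wb t\le50\pi.
\end{equation*}
The values used in~\cite{nggc} satisfy $\wb=10\pi$~rad/s, $\Delta f_{\max}\ge0.8$~Hz and $\Delta\dot f_{\max}\le2.5$~Hz/s. With them, the exact response obeys $|\Delta f(t)|\le\Delta f_{\max}$ for $0<t\le5$~s, whatever the order.
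\end{remark}

\section{Case Study: Devices of High Order}\label{sec:case}
Theorem~\ref{thm:main} does not need the restriction on the order in parts (a)--(d). We now show that part (e) does.

Let $F_m(z):=\sum_{k=1}^m(z^{m-k}-z^{m+k})/k$ be Fej\'er's polynomial. At $z=e^{\jj\theta}$ its modulus is $2|\sum_{k=1}^m(\sin k\theta)/k|$, and these sums are bounded uniformly in $m$ and $\theta$~\cite{zygmund}. By the maximum principle, there is a constant $C$ with $|F_m(z)|\le C$ for all $m$ and all $|z|\le1$. For $a>0$, put
\begin{equation*}
G_m(s):=az\Big(1+\frac{zF_m(z)}{3C}\Big),\qquad z=\frac1{1+s}.
\end{equation*}

\begin{proposition}\label{prop:counter}
Fix the network, the step sizes and all constants in the fourteen conditions. For all sufficiently small $a>0$, every $G_m$ satisfies all the conditions. Its order is $2m+2$, and its unit-step response at $t=m+2$ is at least $\frac{a}{12C}\ln m-O(1)$ as $m\to\infty$.
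\end{proposition}

The proof is in Appendix~\ref{app:counter}. If all devices equal $G_m$, then $\Da=G_m/n$. Both peak limits therefore fail for large $m$, however small $\varepsilon_{\mathrm f},\varepsilon_{\mathrm v}$ and however large $\eta_{\mathrm f},\eta_{\mathrm v}$ are. The example also shows that $\kappa(d)$ must grow logarithmically. The rescaled device $G_m(\sigma s)$ satisfies (2-i)--(2-vi) for every $\sigma>0$, so the voltage limit can be violated at any prescribed time. Hence, for voltage, a finite horizon alone does not repair the claim.

\section{Conclusion}\label{sec:concl}
For the small-signal and reduced models of~\cite{nggc}, with voltages in the range~\eqref{eq:range}, the NGGC guarantees follow from an invertibility check, a projection and the cosine transform of the impulse response. The peak limits hold for the band-limited responses on a finite horizon, and for the exact responses at all times when the devices have order at most 300. They can fail for devices of unrestricted order. We have not tried to optimize the number 300.

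\appendices
\section{Proof of the Stability Criteria}\label{app:stab}
\subsubsection{Inverse devices}
Let $G=\Dp$ and $c=0$, or $G=\Dq$ and $c=c_i$. The function $\RE G-c|G|^2$ is superharmonic on $\CP$, positive on the imaginary axis, and tends to zero at infinity. By the strong minimum principle it is positive throughout $\CP$. Thus $Y_i:=1/G$ has no pole in $\CP$, and
\begin{equation}\label{eq:Y}
\RE Y_i(s)>c\qquad\text{for all }s\in\CP .
\end{equation}

\subsubsection{Reduction to one matrix}
In either channel, put $Y:=\operatorname{diag}(Y_i)=D^{-1}$. The four matrices in~\eqref{eq:four} equal
\begin{equation*}
T=(Y+N)^{-1},\quad I-TY,\quad I-YT,\quad Y-YTY.
\end{equation*}
They are proper, as one sees from~\eqref{eq:four}, because $D(\infty)=0$ and $N$ is proper. It therefore suffices to show that $T$ has no pole in $\CP$.

\subsubsection{Voltage channel}
By~\eqref{eq:range}, $v_i+0.8/v_i\ge2\sqrt{0.8}>v_j$. Hence, for $s\in\CP$, \eqref{eq:Y} gives
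\begin{equation*}
\RE(Y_i+N_{ii})-\sum_{j\ne i}|N_{ij}|>\sum_{j\ne i}\beta_{ij}\Big(\frac{0.8}{v_i}+v_i-v_j\Big)\ge0 .
\end{equation*}
So $Y+N$ is strictly diagonally dominant, and thus invertible.

\subsubsection{Frequency channel}
Put $\delta(s):=\min_i\RE Y_i(s)$, which is continuous and positive on $\CP$. For $s\in\CP\setminus\{0\}$ and $x\in\mathbb C^n$, we have $\RE(1/s)\ge0$ and $x^*Lx\ge0$, so
\begin{equation*}
\RE\,x^*(Y+L/s)x\ge\delta(s)\|x\|^2 .
\end{equation*}
Hence $T(s)$ exists and $\|T(s)\|\le1/\delta(s)$. This bound stays finite as $s\downarrow0$, so the origin is not a pole either. This proves Proposition~\ref{prop:stab}. \hfill$\square$

The same identities give the average mode when the network is connected. From $LT=s(I-YT)$ we get $LT(0)=0$, so each column of $T(0)$ is a multiple of the all-ones vector $\mathbf 1$. From $\mathbf 1^\top L=0$ we get $\mathbf 1^\top YT=\mathbf 1^\top$. Together these give $T(0)=\Da(0)\mathbf 1\mathbf 1^\top$.

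\section{Proof of the Performance Criteria}\label{app:perf}
\subsection{From the Devices to the Average Mode (Lemma~\ref{lem:avg})}
By~\eqref{eq:Y}, $\sum_iY_i$ has positive real part on $\CP$. So its inverse $\Da$ has no pole there and has positive real part. By (1-iii), each $Y_i(\jj\omega)$ with $\omega\ge0$ lies within the angle $\pi/3$ of the direction $e^{\jj\pi/6}$. Therefore
\begin{equation*}
\Big|\sum_iY_i\Big|\ge\sum_i\RE\big(e^{-\jj\pi/6}Y_i\big)\ge\frac12\sum_i|Y_i|\ge\frac n2\min_i|Y_i|.
\end{equation*}
This is~\eqref{eq:avg} for $n\ge2$, and the case $n=1$ is trivial. Letting $\omega\to\infty$ shows that $\Da$ is strictly proper. \hfill$\square$

\subsection{From Frequency to Time (Lemma~\ref{lem:time})}
Put $r(\omega):=\RE G(\jj\omega)$. It is even, rational and vanishes at infinity, so it is $O(\omega^{-2})$ and integrable.

\subsubsection{Steady state and RoCoF}
The impulse response $h=\dot y$ decays exponentially, so $y(\infty)=\int_0^\infty h\,dt=G(0)$. The continuous function $h(|t|)$ has Fourier transform $2r$. Hence
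\begin{equation*}
h(t)=\frac2\pi\int_0^\infty r(\omega)\cos\omega t\,d\omega,\qquad t\ge0.
\end{equation*}
Integrating in $t$ gives $y=y_\infty$. Since $r\ge0$, we also get $|h(t)|\le h(0)=\lim_{s\to\infty}sG(s)$, which is~\eqref{eq:rocof}.

\subsubsection{Damping}
The hypothesis says that $\eta|G(\jj\omega)|^2\le r(\omega)$. Multiply by $|\hat u(\omega)|^2$, where $\hat u$ is the Fourier transform of the input, and integrate. Parseval's identity gives~\eqref{eq:damp}.

\subsubsection{Peak}
Call the intervals $(k\pi,(k+1)\pi)$, $k\ge0$, the \emph{lobes} of $(\sin u)/u$. They alternate in sign, and their areas $a_k:=\int_{k\pi}^{(k+1)\pi}|\sin u|\,du/u$ decrease. Put $p:=\lceil d/2\rceil$. Any $p$ lobes of one sign then have total area at most $A:=a_0+a_2+\dots+a_{2p-2}$. We have $a_0<1.852$ and $a_{2k}\le1/(k\pi)$ for $k\ge1$. By convexity, $\sum_{k=1}^{p-1}1/k\le\int_{1/2}^{p-1/2}dx/x\le\ln d$. Hence $2A/\pi\le\kappa(d)$.

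Substitute $u=\omega t$ in~\eqref{eq:y} and decompose $r$ into its level sets. With $E_\lambda:=\{u\in(0,\Omega t):r(u/t)>\lambda\}$, Fubini's theorem gives
\begin{equation*}
y_\Omega(t)=\frac2\pi\int_0^{\|G\|_\infty}\!\int_{E_\lambda}\frac{\sin u}{u}\,du\,d\lambda .
\end{equation*}
It remains to show that the inner integral lies in $[-A,A]$ for each $\lambda>0$. If $\Omega t\le\pi d$, this is immediate, because $E_\lambda$ meets at most $p$ lobes of each sign.

Suppose instead that $G$ has order at most $d$. The numerator of $r-\lambda$ is a polynomial of degree at most $d$ in $\omega^2$. So $r-\lambda$ changes sign at most $d$ times on $(0,\infty)$, and it is negative for large $\omega$. Up to finitely many points, $E_\lambda$ is thus a union of at most $p$ disjoint bounded intervals.

The integral over one such interval is at most the integral over its part in the first positive lobe that it meets (or zero, if it meets none). Indeed, each later positive lobe is outweighed by the complete negative lobe just before it. These parts are disjoint and lie in at most $p$ positive lobes, so the total is at most $A$. Exchanging the signs gives the lower bound $-A$. \hfill$\square$

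\section{Proof of the Counterexample}\label{app:counter}
The function $G_m$ is a polynomial of degree $2m+2$ in $z$ without constant term. So it is stable, strictly proper and of order $2m+2$, and $sG_m(s)\to a$ as $s\to\infty$. For $s=\jj\omega$ we have $|z|\le1$, and
\begin{equation*}
\frac a{G_m(\jj\omega)}=1+\zeta+\jj\omega,\qquad\zeta:=-\frac{F_m(z)}{3C+zF_m(z)},\quad|\zeta|\le\tfrac12 .
\end{equation*}
The number $1+\zeta$ has real part at least $1/2$ and argument in $[-\pi/6,\pi/6]$. Adding $\jj\omega$ with $\omega\ge0$ keeps the argument in $[-\pi/6,\pi/2)$. This gives (1-ii) and (1-iii), together with $\RE[G_m(\jj\omega)^{-1}]\ge1/(2a)$ and $\|G_m\|_\infty\le2a$. All the remaining conditions therefore hold once $a$ is small, independently of $m$.

For $\ell\ge1$, the unit-step response of $z^\ell$ at time $t$ is $1-e^{-t}\sum_{k<\ell}t^k/k!=\Pr(X\ge\ell)$, where $X$ is a Poisson variable with mean $t$. At $t=m+2$, the step response of $G_m$ is thus
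\begin{equation*}
a\Pr(X\ge1)+\frac a{3C}\sum_{k=1}^m\frac1k\Pr(t-k\le X<t+k).
\end{equation*}
All terms are nonnegative. By Chebyshev's inequality, the probability in the sum is at least $1/2$ when $k\ge\sqrt{2t}$. The sum is therefore at least $\frac12\sum_{\sqrt{2t}\le k\le m}1/k=\frac14\ln m-O(1)$. This proves Proposition~\ref{prop:counter}. \hfill$\square$

\end{document}
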